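# An Elementary Convergence Proof for Half-Explicit and BDF-like Discretizations of Index 2 Gradient Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of a theorem of Schropp on stabilized index 2 differential algebraic equations (DAEs) posed on a bounded neighbourhood of a regular constraint manifold. For small constant step size, consistent half-explicit Runge-Kutta methods and strictly stable BDF-like multistep methods are well defined for all time. If the DAE has gradient structure and its equilibria are hyperbolic, the iterates converge to an equilibrium. We reduce both kinds of method to one perturbed Euler recursion and show that a penalty function of Fletcher type, plus a quadratic term, decreases along it. The argument needs the equilibria only to be isolated.

## 1 Introduction

One way to minimize a function $\bar f$ subject to $g(u)=0$ is to follow a solution of the index 2 system

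$$\dot u=-\nabla\bar f(u)+Dg(u)^T\lambda,\qquad \dot v=-B(u)v,\qquad 0=g(u)-v. \tag{1.1}$$

Here $B$ has positive definite symmetric part, so the constraint violation $v$ decays. Inequality constraints are included through slack variables.

Schropp [11, Theorem 2.2] showed that, for small step sizes, half-explicit Runge-Kutta and strictly stable BDF-like discretizations of (1.1) exist for all time and converge to an equilibrium. He assumed that the region under consideration is bounded and that all equilibria are hyperbolic. His proof, the only one we know, treats the two classes separately. It takes the Runge-Kutta existence theory from [10] and adapts the convergence theorem of [9]. For multistep methods it also needs a cut-off extension of the scheme, a description of the discrete local stable manifolds, and a local error estimate along the whole orbit.

In this paper we replace these tools by three observations.

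1. A Runge-Kutta stage and a BDF-like step are the same nonlinear system with different coefficients. One contraction argument solves both.
2. That argument gives a relative error bound. Up to a damped memory term, each step is an Euler step for the underlying vector field $F$ with error $O(h^2|F|)$.
3. There is an explicit function $E$ with $\nabla E^TF\le-\frac12|F|^2$ and $|\nabla E|\le C|F|$. Its decrease absorbs such errors, also near equilibria, so no local analysis is required.

Several ingredients are known.

- The function $E$ is a variant of Fletcher's penalty function [4]. Vary, Ablin, Gao and Absil [13] use Fletcher's function, together with an invariant neighbourhood of the constraint set, to analyse explicit "landing" iterations. This is the closest model for our descent argument.
- Dividing the discrete constraint by $h$ is standard for index 2 problems; see [6, Ch. VII] and [11].
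- The splitting of a multistep method into principal and parasitic parts is classical; see Kirchgraber [7]. Evaluating the objective at an averaged iterate and adding a quadratic term is familiar from momentum methods [3, 5].
- Modified energies for multistep discretizations of unconstrained gradient flows appear in [1, 8, 12], under positivity conditions on the coefficients that we do not need here.

Our contribution is the common reduction of the two DAE schemes and the proof that results from it. Beyond calculus and linear algebra, we use only the contraction principle.

## 2 The main result

Throughout, $|\cdot|$ is the Euclidean norm. Let $g:\mathbb R^N\to\mathbb R^l$ and $D_\tau=\{u\in\mathbb R^N : |g(u)|<\tau\}$. As in [11], we consider the more general DAE

$$\dot u=f(u,\lambda),\qquad \dot v=-B(u)v,\qquad 0=g(u)-v \tag{2.1}$$

for $u\in D_\tau$ and $v,\lambda\in\mathbb R^l$. We assume:

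**(A1)** $f$ and $B$ are of class $C^2$, and $g$ is of class $C^3$.

**(A2)** A continuous function $\psi$ satisfies $Dg(u)f(u,\psi(u,v))+B(u)v=0$ for $u\in D_\tau$, $|v|<\tau$.

**(A3)** $Dg(u)\frac{\partial f}{\partial\lambda}(u,\psi(u,v))$ is invertible for $u\in D_\tau$, $|v|<\tau$.

**(A4)** $D_\tau$ is bounded, and there is $\eta>0$ with $v^TB(u)v\ge\eta|v|^2$ for $u\in D_\tau$, $v\in\mathbb R^l$.

These are the hypotheses of [11] without the global bounds on derivatives and inverses. There $\psi$ is treated as a smooth function, and the inequality in (A4) is written $\mu_2(-B(u))\le-\eta$.

Put $\Psi(u)=\psi(u,g(u))$ and $F(u)=f(u,\Psi(u))$. The ODE underlying (2.1) is $\dot u=F(u)$, and (A2) gives

$$Dg(u)F(u)=-B(u)g(u). \tag{2.2}$$

The *gradient case* is (1.1), that is,

$$f(u,\lambda)=-\nabla\bar f(u)+Dg(u)^T\lambda. \tag{2.3}$$

In this case $\Psi=(Dg\,Dg^T)^{-1}(Dg\,\nabla\bar f-Bg)$ is of class $C^2$. The equilibria of (2.1) are then the points $(\bar u,0,\Psi(\bar u))$ with $F(\bar u)=0$. Such a point is *hyperbolic* if $DF(\bar u)$ has no eigenvalue on the imaginary axis.

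Both kinds of method impose $v=g(u)$ at every step and stage, so we eliminate $v$ and set $v_n=g(u_n)$.

**Half-explicit Runge-Kutta methods** (see [2]). Let $(A_{ij})$, $(b_j)$ be an explicit tableau with $s$ stages. Write $A_{s+1,j}=b_j$, $U_1=u_n$ and $U_{s+1}=u_{n+1}$. For $i=1,\dots,s$, the pair $(U_{i+1},\Lambda_i)$ is determined from

$$
\begin{aligned}
U_{i+1}-U_1&=h\sum_{j\le i}A_{i+1,j}\,f(U_j,\Lambda_j),\\
g(U_{i+1})-g(U_1)&=-h\sum_{j\le i}A_{i+1,j}\,B(U_j)g(U_j).
\end{aligned}\tag{2.4}
$$

One then takes either $\lambda_{n+1}=\Lambda_s$ or $\lambda_{n+1}=\Psi(u_{n+1})$. We require:

**(B1)** $A_{i+1,i}\ne0$ for $i=1,\dots,s$.

**(B2)** The method is consistent: $\sum_j b_j=1$.

**BDF-like multistep methods.** The pair $(u_{n+k},\lambda_{n+k})$ is determined from

$$
\sum_{i=0}^k\alpha_iu_{n+i}=h\beta_kf(u_{n+k},\lambda_{n+k}),\qquad
\sum_{i=0}^k\alpha_ig(u_{n+i})=-h\beta_kB(u_{n+k})g(u_{n+k}), \tag{2.5}
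$$

where $\alpha_k\neq0$. With $p(\mu)=\sum_i\alpha_i\mu^i$ we require:

**(M1)** The method is consistent and strictly stable: $1$ is a simple root of $p$, $p'(1)=\beta_k$, and all other roots have modulus less than $1$.

**(M2)** The starting values satisfy $|u_i-u_0|\le M_0h$ for $i<k$, with a fixed $M_0$.

Condition (M2) holds for any starting procedure with bounded increment function, as used in [11]. Since $\beta_k=p'(1)\neq0$, we normalize $\beta_k=1$.

The systems (2.4) and (2.5) may have remote solutions. As usual, the scheme selects the one on the branch $\psi$. We call the iteration *well defined* if all points stay in $D_\tau$ and each system has exactly one solution in a ball about $(u,\Psi(u))$. Here $u$ is the latest iterate, and the radius of the ball does not depend on $h$ or $n$.

**Theorem 2.1** *Assume (A1)–(A4) and let $0<\hat\tau<\tau$. Apply to (2.1) a half-explicit Runge-Kutta method satisfying (B1)–(B2), or a BDF-like method satisfying (M1)–(M2), with constant step size $h$ and initial values $u_0\in D_{\hat\tau}$, $v_0=g(u_0)$, $\lambda_0=\psi(u_0,v_0)$.*

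*(i) There is $h_0>0$ such that the iteration is well defined for all $n\in\mathbb N$ whenever $0<h<h_0$.*

*(ii) In the gradient case (2.3) there are $h_1\in\,]0,h_0[$ and $C>0$ such that, for $0<h\le h_1$,*

$$h\sum_{n=0}^\infty|F(u_n)|^2\le C. \tag{2.6}$$

*If moreover the equilibria are isolated, in particular if they are all hyperbolic, then $(u_n,v_n,\lambda_n)$ converges to an equilibrium of (2.1).*

*The constants $h_0$, $h_1$ and $C$ do not depend on $u_0$.*

This contains Theorem 2.2 of [11]. Part (i) is proved in Section 3 and part (ii) in Section 4. A linear algebra lemma on multistep methods is proved in Section 5.

## 3 Existence of the discrete dynamics

Fix $\sigma\in\,]\hat\tau,\tau[$ and put

$$\Omega=\{u : |g(u)|\le\sigma\},\qquad F_{\max}=\max_\Omega|F|.$$

By (A4), $\Omega$ is a compact subset of $D_\tau$. For small $h$, all points and segments within $O(h)$ of $\Omega$ lie in a fixed compact neighbourhood of $\Omega$ in $D_\tau$, on which the derivatives we use are bounded. Constants $C$, $O$-terms and smallness conditions on $h$ never depend on $n$ or $u_0$, and constants never depend on $h$.

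We begin with the nonlinear system common to both methods.

**Lemma 3.1** *Assume (A1)–(A4). Fix $M>0$, numbers $c_0,\dots,c_m$ with $\sum_jc_j=0$ and $c_m\ne0$, and an index $r\in\{0,\dots,m\}$. There are $\delta,C>0$ such that the following holds for all small $h>0$. If $y\in\Omega$ and $d:=\max_{j<m}|x_j-y|\le Mh$, then the system*

$$\sum_{j=0}^mc_jx_j=hf(x_r,\lambda),\qquad \sum_{j=0}^mc_jg(x_j)=-hB(x_r)g(x_r) \tag{3.1}$$

*has exactly one solution $(x_m,\lambda)$ with $|x_m-y|+|\lambda-\Psi(y)|\le\delta$. This solution satisfies*

$$|x_m-y|+|\lambda-\Psi(y)|+|f(x_r,\lambda)-F(y)|\le C\big(d+h|F(y)|\big). \tag{3.2}$$

**Proof:** Write $x_j=y+h\xi_j$. We take $w=(K,\lambda)$ as the unknown, where $K=\sum_jc_j\xi_j$. Thus

$$\xi_m=c_m^{-1}\Big(K-\sum_{j<m}c_j\xi_j\Big).$$

Since $\sum_jc_j=0$, dividing (3.1) by $h$ gives the equivalent equation

$$
T_h(w):=\begin{pmatrix}K-f(y+h\xi_r,\lambda)\\[1mm]
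\sum_{j=0}^mc_j\int_0^1Dg(y+th\xi_j)\,\xi_j\,dt+(Bg)(y+h\xi_r)\end{pmatrix}=0 .
$$

The parameters $y\in\Omega$ and $|\xi_j|\le M$, $j<m$, range over a compact set. For bounded $w$ and small $h\ge0$, the map $T$ is $C^1$ in all its arguments. At $h=0$ we have

$$T_0(w)=\big(K-f(y,\lambda),\;Dg(y)K+B(y)g(y)\big).$$

By (2.2), $T_0$ vanishes at $w^*=(F(y),\Psi(y))$. Its Jacobian there,

$$J=\begin{pmatrix}I&-\frac{\partial f}{\partial\lambda}(y,\Psi(y))\\ Dg(y)&0\end{pmatrix},$$

is invertible by (A3), and $J^{-1}$ is bounded on $\Omega$ by continuity. By uniform continuity there is $\varepsilon>0$, independent of the parameters, such that $\Phi(w)=w-J^{-1}T_h(w)$ has Lipschitz constant at most $\frac12$ on the ball $|w-w^*|\le\varepsilon$ for small $h$.

The step size enters $T_h$ only through the displacements $h\xi_j$ of the arguments. Hence, at $w=w^*$,

$$|T_h(w^*)|=|T_h(w^*)-T_0(w^*)|\le Ch\max_{j\le m}|\xi_j|\le C\big(d+h|F(y)|\big).$$

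The right side is $O(h)$, so $\Phi$ maps the ball into itself for small $h$. It therefore has a unique fixed point $w$ there, and $|w-w^*|\le2|J^{-1}T_h(w^*)|$. Together with $|x_m-y|=h|\xi_m|\le C(d+h|K|)$, this gives (3.2).

Finally, let $\delta$ and $h$ be small. For any solution of (3.1) with $|x_m-y|+|\lambda-\Psi(y)|\le\delta$, the point $(f(x_r,\lambda),\lambda)$ lies in the $\varepsilon$-ball, by uniform continuity of $f$. So this solution is the one just found. ∎

For a multistep method we apply Lemma 3.1 about an average of the stored values. Define $\gamma_0,\dots,\gamma_{k-1}$ by $p(\mu)=(\mu-1)\sum_{i<k}\gamma_i\mu^i$, so that $\sum_i\gamma_i=p'(1)=1$. Put

$$y_n=\sum_{i=0}^{k-1}\gamma_iu_{n+i},\qquad z_n=(u_n-y_n,\dots,u_{n+k-1}-y_n). \tag{3.3}$$

Then $z_n$ belongs to $Z=\{(w_0,\dots,w_{k-1})\in(\mathbb R^N)^k : \sum_i\gamma_iw_i=0\}$.

**Lemma 3.2** *Assume (M1) with $\beta_k=1$. There are constants $\theta\in\,]0,1[$, $\kappa>0$ and a norm on $Z$ with $\|w\|\ge\max_i|w_i|$ such that $\sum_{i=0}^k\alpha_iu_{n+i}=hK$ implies*

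$$y_{n+1}=y_n+hK,\qquad \|z_{n+1}\|\le\theta\|z_n\|+\kappa h|K|.$$

The proof is given in Section 5.

For a multistep method set $\zeta_n=\|z_n\|$. For a Runge-Kutta method set $y_n=u_n$, $\zeta_n=0$, $\theta=\frac12$ and $\kappa=1$. In both cases $|u_n-y_n|\le\zeta_n$. The next lemma includes Theorem 2.1(i).

**Lemma 3.3** *Under the hypotheses of Theorem 2.1 and for small $h$, the iteration is well defined and $y_n\in\Omega$ for all $n$. Moreover, there are vectors $K_n$ with*

$$y_{n+1}=y_n+hK_n,\qquad \zeta_{n+1}\le\theta\zeta_n+\kappa h|K_n|, \tag{3.4}$$

$$|K_n-F(y_n)|+|\Lambda-\Psi(y_n)|\le C\big(\zeta_n+h|F(y_n)|\big). \tag{3.5}$$

*Here $\Lambda$ is any multiplier computed in step $n$, that is, one of $\Lambda_1,\dots,\Lambda_s$, or $\lambda_{n+k}$.*

**Proof:** Using (M2) in the multistep case, choose $M$ independent of $h$ such that

$$\zeta_0\le Mh,\qquad (1-\theta)M\ge\kappa(F_{\max}+1).$$

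We show by induction that

$$y_n\in\Omega,\qquad\zeta_n\le Mh. \tag{3.6}$$

For $n=0$ and small $h$ this holds because $|y_0-u_0|\le Mh$ and $\hat\tau<\sigma$. Assume (3.6) for some $n$.

*The multistep step.* System (2.5) is (3.1) with $m=r=k$, $c_j=\alpha_j$ and $x_j=u_{n+j}$. Apply Lemma 3.1 with $y=y_n$, so that $d\le\zeta_n$, and put $K_n=f(u_{n+k},\lambda_{n+k})$. Then (3.2) gives (3.5), and Lemma 3.2 gives (3.4).

*The Runge-Kutta step.* By (B1), the lower triangular matrix $(A_{i+1,j})_{i,j=1}^s$ has a lower triangular inverse $(\omega_{ij})$ with $\omega_{ii}\neq0$. Multiplying by it turns (2.4), stage by stage, into the equivalent equations

$$
\begin{aligned}
\sum_{j\le i}\omega_{ij}(U_{j+1}-U_1)&=hf(U_i,\Lambda_i),\\
\sum_{j\le i}\omega_{ij}\big(g(U_{j+1})-g(U_1)\big)&=-hB(U_i)g(U_i).
\end{aligned}
$$

This is (3.1) with $m=i$, $r=i-1$, $x_j=U_{j+1}$, $c_j=\omega_{ij}$ for $j\geq1$, and $c_0=-\sum_j\omega_{ij}$.

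Suppose that $|U_j-u_n|\le C_ih|F(u_n)|$ for $j\le i$, which is trivial for $i=1$. Apply Lemma 3.1 with $y=u_n$ and with $1+C_iF_{\max}$ in place of $M$. It yields $(U_{i+1},\Lambda_i)$ and a constant $C_{i+1}\geq C_i$ with

$$|U_{i+1}-u_n|+|\Lambda_i-\Psi(u_n)|+|f(U_i,\Lambda_i)-F(u_n)|\le C_{i+1}h|F(u_n)|.$$

After $s$ stages put $K_n=\sum_jb_jf(U_j,\Lambda_j)$. Then (3.4) holds, and (B2) gives (3.5).

*Return to (3.6).* In both cases (3.5) and (3.6) give $K_n=F(y_n)+O(h)$. For small $h$ we thus have $|K_n|\le F_{\max}+1$, and $\zeta_{n+1}\le Mh$ follows from (3.4) and the choice of $M$. Taylor's formula, (2.2) and (A4) give

$$
\begin{aligned}
|g(y_{n+1})|^2&=|g(y_n)|^2-2h\,g(y_n)^TB(y_n)g(y_n)+O(h^2)\\
&\le(1-2\eta h)\sigma^2+Ch^2\le\sigma^2,
\end{aligned}
$$

provided $2\eta h\le1$ and $Ch\le2\eta\sigma^2$. This completes the induction.

All points involved in step $n$ are within $O(h)$ of $y_n\in\Omega$, so they lie in $D_\tau$. In particular this applies to the latest iterate $u$, and $\Psi$ is uniformly continuous near $\Omega$. Hence, for small $h$, the ball of radius $\delta/2$ about $(u,\Psi(u))$ contains the solution found and lies in the uniqueness region of Lemma 3.1. Thus the iteration is well defined. ∎

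## 4 The gradient case

Now let $f$ have the form (2.3), so that $F=-\nabla\bar f+Dg^T\Psi$. Put $L=\max_\Omega|D\Psi|$, in the operator norm, and $\nu=L^2/(2\eta)$. Define the $C^2$ function

$$E(u)=\bar f(u)-\Psi(u)^Tg(u)+\frac\nu2|g(u)|^2. \tag{4.1}$$

This is Fletcher's penalty function with $\Psi$ in place of the least squares multiplier.

**Lemma 4.1** *Assume (A1)–(A4) and (2.3). On $\Omega$ we have $\nabla E^TF\le-\frac12|F|^2$ and $|\nabla E|\le C|F|$.*

**Proof:** Differentiating (4.1) gives

$$\nabla E=-F+(\nu Dg-D\Psi)^Tg. \tag{4.2}$$

By (2.2) and (A4),

$$\nabla E^TF=-|F|^2-\nu\,g^TBg-g^TD\Psi\,F\le-|F|^2-\tfrac12L^2|g|^2+L|g||F|\le-\tfrac12|F|^2 .$$

Also $\eta|g|^2\le g^TBg=-g^TDg\,F$, so $|g|\le C|F|$. The second bound now follows from (4.2). ∎

**Proof of Theorem 2.1(ii):** Write $a_n=|F(y_n)|$. By (3.5), $|K_n|\le C(a_n+\zeta_n)$. Taylor's formula, Lemma 4.1 and (3.5) give

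$$
\begin{aligned}
E(y_{n+1})-E(y_n)&\le h\nabla E(y_n)^TF(y_n)+h|\nabla E(y_n)|\,|K_n-F(y_n)|+Ch^2|K_n|^2\\
&\le-\frac h2a_n^2+Cha_n\zeta_n+Ch^2(a_n^2+\zeta_n^2).
\end{aligned}
$$

By (3.4) and convexity of the square,

$$\zeta_{n+1}^2\le\theta\zeta_n^2+\frac{\kappa^2h^2}{1-\theta}|K_n|^2\le\theta\zeta_n^2+Ch^2(a_n^2+\zeta_n^2).$$

Add these inequalities and use $Cha_n\zeta_n\le\frac{1-\theta}2\zeta_n^2+\frac{C^2}{2(1-\theta)}h^2a_n^2$. For $W_n=E(y_n)+\zeta_n^2$ and all $h$ up to some $h_1>0$, we obtain

$$
\begin{aligned}
W_{n+1}-W_n&\le-\frac h2a_n^2-\frac{1-\theta}2\zeta_n^2+Ch^2(a_n^2+\zeta_n^2)\\
&\le-\frac h4a_n^2-\frac{1-\theta}4\zeta_n^2 .
\end{aligned}\tag{4.3}
$$

The sequence $W_n$ is bounded by (3.6), so summing (4.3) yields

$$\sum_{n=0}^\infty\big(ha_n^2+\zeta_n^2\big)\le C. \tag{4.4}$$

Since $|F(u_n)|\le a_n+C\zeta_n$, this proves (2.6).

Suppose now that the equilibria are isolated. Hyperbolic equilibria are isolated because $DF$ is invertible there. Then $F$ has only finitely many zeros in the compact set $\Omega$.

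By (4.4), $F(y_n)\to0$ and $\zeta_n\to0$. By compactness, the distance from $y_n$ to the finite set of zeros tends to $0$. Since also $y_{n+1}-y_n=hK_n\to0$, the sequence eventually stays near one zero $\bar u$, and so converges to it.

It follows that $u_n\to\bar u$. Further, $v_n=g(u_n)\to g(\bar u)$, which is $0$ by (2.2) and (A4). Finally $\lambda_n\to\Psi(\bar u)=\psi(\bar u,0)$ by (3.5) and the continuity of $\Psi$. ∎

## 5 The splitting of a strictly stable multistep method

**Proof of Lemma 3.2:** With $\gamma_{-1}=\gamma_k=0$ we have $\alpha_i=\gamma_{i-1}-\gamma_i$. Therefore

$$y_{n+1}-y_n=\sum_{i=0}^k\alpha_iu_{n+i}=hK. \tag{5.1}$$

Consider the companion map on $(\mathbb R^N)^k$,

$$S(w_0,\dots,w_{k-1})=\Big(w_1,\dots,w_{k-1},-\alpha_k^{-1}\sum_{i<k}\alpha_iw_i\Big).$$

Its characteristic polynomial is $(p/\alpha_k)^N$. It fixes every constant tuple $(y,\dots,y)$, because $p(1)=0$. It leaves $Z$ invariant, by (5.1) with $K=0$.

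Since $\sum_i\gamma_i=1$, the space $Z$ is complementary to the $N$-dimensional space of constant tuples. Hence the eigenvalues of $S|_Z$ are the roots of $p(\mu)/(\mu-1)$, which have modulus less than $1$. Thus $\|Sw\|\le\theta\|w\|$ for some norm on $Z$ and some $\theta\in\,]0,1[$. After scaling the norm, $\|w\|\ge\max_i|w_i|$. (For $k=1$, $Z=\{0\}$ and this is trivial.)

The recursion for $u_{n+k}$ and (5.1) give

$$z_{n+1}=Sz_n+h\big[(0,\dots,0,\alpha_k^{-1}K)-(K,\dots,K)\big].$$

The bracket lies in $Z$, since $\gamma_{k-1}=\alpha_k$, and it is linear in $K$. Its norm is therefore at most $\kappa|K|$ for some $\kappa>0$. ∎

## References

[1] Bouchriti, A., Pierre, M., Alaa, N.E., *Gradient stability of high-order BDF methods and some applications*, J. Difference Equ. Appl., **26** (2020); HAL hal-01818370.

[2] Brasey, V., Hairer, E., *Half-explicit Runge-Kutta methods for differential-algebraic systems of index 2*, SIAM J. Numer. Anal., **30** (1993), pp. 538–552.

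[3] Defazio, A., *Momentum via primal averaging: theoretical insights and learning rate schedules for non-convex optimization*, arXiv:2010.00406 (2020).

[4] Fletcher, R., *A class of methods for nonlinear programming with termination and convergence properties*, in: Integer and Nonlinear Programming (J. Abadie, ed.), (1970), North-Holland.

[5] Ghadimi, E., Feyzmahdavian, H.R., Johansson, M., *Global convergence of the heavy-ball method for convex optimization*, Proc. European Control Conference (2015).

[6] Hairer, E., Wanner, G., *Solving Ordinary Differential Equations II*, second edition (1996), Springer.

[7] Kirchgraber, U., *Multi-step methods are essentially one-step methods*, Numer. Math., **48** (1986), pp. 85–90.

[8] Quan, C., Wang, H., Wang, X., Xu, C., *Energy dissipation analysis of implicit-explicit linear multistep methods for gradient flows using general multipliers*, arXiv:2606.22290 (2026).

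[9] Schropp, J., *One-step and multistep procedures for constrained minimization problems*, IMA J. Numer. Anal., **20** (2000), pp. 135–152.

[10] Schropp, J., *Geometric properties of Runge-Kutta discretizations for index 2 differential-algebraic systems*, Konstanzer Schriften in Mathematik und Informatik, Nr. **128** (2000).

[11] Schropp, J., *One- and multistep discretizations of index 2 differential algebraic systems and their use in optimization*, Konstanzer Schriften in Mathematik und Informatik, Nr. **148** (2001).

[12] Stuart, A.M., Humphries, A.R., *Dynamical Systems and Numerical Analysis*, (1996), Cambridge University Press.

[13] Vary, S., Ablin, P., Gao, B., Absil, P.-A., *Optimization without retraction on the random generalized Stiefel manifold*, Proc. ICML (2024); arXiv:2405.01702.
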